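# Kernel Losses Calibrate Large Latent Graphs No Better than Point Predictions

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the graph behind a graph neural network is random and unobserved, its edge probabilities must be inferred from inputs and outputs. Manenti, Zambon and Alippi showed that matching output distributions identifies them. They proposed the maximum mean discrepancy as a substitute for the likelihood, and found it more accurate than point-prediction training on a small graph. We prove that this advantage vanishes in two large-graph regimes, however the bandwidths are chosen or mixed. Consider a noiseless one-layer network with $D$ uncertain edges per node, whose probabilities stay away from $0$, $1/2$ and $1$. Every mixture of Gaussian kernels has asymptotic squared error at least $(1-o(1))D$ times that of maximum likelihood, while least squares has ratio exactly $D+2$. The bound is sharp, and it fails at probability $1/2$, where narrow kernels are fully efficient. For networks of any depth on many small communities, we show that the best isotropic kernel only matches the squared-error loss.

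## 1 Introduction

Graph Structure Learning (GSL) estimates the relations on which a Graph Neural Network (GNN) operates. When these relations are random, the target is a distribution $P_A^\theta$ over adjacency matrices, and the model is *calibrated* if this distribution is the true one.

Manenti et al. (2025, Theorem 5.2) proved that calibration follows from matching the conditional law of the output, provided the network is known and injective in the graph. Their theorem applies equally to the Kullback–Leibler divergence and to the Maximum Mean Discrepancy (MMD). They adopt the MMD because it requires only samples from the model. With a tuned kernel on a 12-node graph, they report a mean absolute error of $0.009$ on the edge probabilities, against $0.025$ for the best point-prediction loss (their Table 2).

It is natural to ask how far better kernels can push this improvement. There appears to be much room. Injectivity means that each input–output pair determines its graph, so maximum likelihood is as accurate as observing the graphs. Moreover, a sufficiently narrow kernel distinguishes the outputs of any two graphs.

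In this paper, we show that the standard kernels cannot use this room. Our contributions are the following.

1. At degree $D$, we prove a lower bound of $(1-o(1))D$ on the error of kernel losses relative to maximum likelihood. It is uniform over all mixtures of Gaussian kernels, with bandwidths that may depend on the node, the input and the true parameters [Section 4].
2. We show that a point-prediction loss attains this bound, and that the bound fails when all edge probabilities are $1/2$ [Section 4].
3. For GNNs of any depth on many small communities, we prove that isotropic kernels gain asymptotically nothing over the squared error. This covers the benchmark architecture of Manenti et al. [Section 5].

The bounds concern the exact minimizer of the loss, with a known network and noiseless data. Better optimization, variance reduction or further graph samples therefore cannot remove them.

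## 2 Related Work

**Graph structure learning.** Independent Bernoulli edges are a common parametrization (Franceschi et al., 2019; Cini et al., 2023). The guarantee of Manenti et al. (2025) concerns the zeros of the population loss and does not rank losses by accuracy.

**Minimum-MMD estimation.** The closest work is that of Briol et al. (2019). They prove asymptotic normality and study efficiency as a function of the bandwidth in Gaussian location and scale families. Chérief-Abdellatif and Alquier (2022) and Alquier and Gerber (2024) give upper bounds and robustness guarantees. The narrow-kernel limit is minimum $L^2$ estimation, whose loss of efficiency is classical (Basu et al., 1998). Our task is to control all bandwidths and all their mixtures at once.

**Kernels in high dimension.** Kernel tests lose power as the dimension grows and, with the usual bandwidths, mainly detect low-order moments (Ramdas et al., 2015; Yan and Zhang, 2023). Section 5 is an estimation counterpart that is uniform in the kernel. The obstruction in Section 4 is different, since it persists when the kernel acts on one scalar output at a time.

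**Random subset sums.** Lattice reduction can recover a binary vector from one very precise linear measurement (Lagarias and Odlyzko, 1985; Gamarnik and Zadik, 2018). For noisy measurements, Reeves et al. (2019) developed a conditional second-moment comparison with a Gaussian null. We adapt that idea in the first step of Lemma A.1.

We know of no earlier sharp efficiency bound for latent graph calibration that holds uniformly over these kernels.

## 3 Problem Formulation

We observe $n$ independent pairs $(x_t,y_t)$ from

$$A\sim P_A^{\theta^*},\qquad y=f^*(x,A),\tag{1}$$

where $f^*$ is known and $x$ is independent of $A$. Each edge $(i,j)$ in a known candidate set is present independently with probability $\theta^*_{ij}\in(0,1)$. All other edges are absent. We write $v_{ij}=\theta^*_{ij}(1-\theta^*_{ij})$, and $|\cdot|$ for the Euclidean norm.

**Kernel losses.** Given a kernel $\kappa_x$, possibly dependent on the input, the estimator $\hat\theta$ minimizes

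$$\frac1n\sum_{t=1}^n\Big(\mathbb E\,\kappa_{x_t}(\hat y,\hat y')-2\,\mathbb E\,\kappa_{x_t}(y_t,\hat y)\Big),\tag{2}$$

where $\hat y,\hat y'$ are independent model outputs at $x_t$ under $P_A^\theta$. This is the objective that Manenti et al. approximate by sampling. The linear kernel $y\cdot y'$ turns (2) into the squared-error point-prediction loss.

**Assumption 3.1.** Up to an additive constant,

$$\kappa_x(y,y')=\int\Big(e^{-\sum_i\gamma_i(y_i-y_i')^2}-1\Big)\,\nu_x(d\gamma),$$

where $\nu_x$ is a nonnegative measure on vectors $\gamma\ge0$ with $\int\min(1,|\gamma|)\,d\nu_x<\infty$. For all graphs $A,B$, the value $\kappa_x(f^*(x,A),f^*(x,B))$ is square integrable in $x$.

This form includes every continuous radial kernel that is positive definite in all dimensions (Schoenberg, 1938), such as the Gaussian, rational quadratic, Laplace and Matérn kernels. It also includes the energy distance and node-wise sums of these kernels. In particular, it covers both distributional losses tested by Manenti et al.

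**Calibration risk.** For fixed $x$, let $\langle\cdot,\cdot\rangle$, $\|\cdot\|$ and $\operatorname{sd}$ denote the inner product, norm and standard deviation in $L^2(P_A^{\theta^*})$. Define the score in direction $w$ and the kernel operator by

$$g_w(A)=\sum_{ij}w_{ij}\frac{A_{ij}-\theta^*_{ij}}{v_{ij}},\qquad (Kg)(A)=\mathbb E_{B}\big[\kappa_x(f^*(x,A),f^*(x,B))\,g(B)\big],$$

with $B\sim P_A^{\theta^*}$. Define symmetric matrices $M$ and $V$ by

$$w'^\top Mw=\mathbb E_x\langle g_{w'},Kg_w\rangle,\qquad w^\top Vw=\mathbb E_x\operatorname{sd}(Kg_w)^2.$$

At $\theta^*$, the population loss has Hessian $2M$, and the gradient of one summand of (2) has covariance $4V$. The loss is polynomial in $\theta$. Hence, if it identifies $\theta^*$ and $M$ is invertible, $\sqrt n(\hat\theta-\theta^*)$ converges in law to $\mathcal N(0,M^{-1}VM^{-1})$ (van der Vaart, 1998, Theorem 5.23). We call

$$R(\kappa)=\operatorname{tr}(M^{-1}VM^{-1})$$

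the *calibration risk*, and set it to $\infty$ if $M$ is singular. A ratio of risks is the ratio of the sample sizes needed for the same small error. Averaging directly observed graphs has risk $R^{\rm obs}=\sum_{ij}v_{ij}$.

## 4 Limitations of Kernel Losses at High Degree

We consider the one-layer model for which Manenti et al. verify injectivity (their Proposition A.2):

$$y=\sigma(Ax),\qquad x\sim\mathcal N(0,I_N),\qquad \sigma(s)=\tanh(\beta s)/\beta.\tag{3}$$

The value $\beta=0$ means $\sigma(s)=s$. Affine changes of $\sigma$ preserve the kernel class, so the logistic activation is included. Each of the $N$ rows of $A$ has $D$ candidate edges, and $D=N$ is allowed.

**Assumption 4.1.** For fixed $\delta>0$ and $L\ge1$, we have $0\le\beta\le L$ and $N\le D^L$. Every candidate edge has $\theta^*_{ij}\in[\delta,1-\delta]$, and the candidates of every row satisfy $\sum_j(2\theta^*_{ij}-1)^2\ge\delta D$.

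The edge probability $3/4$ used by Manenti et al. meets the conditions on $\theta^*$.

**Theorem 4.2.** *There is a sequence $\varepsilon_D\to0$, depending only on $\delta$ and $L$, such that in model (3), under Assumption 4.1, every kernel satisfying Assumption 3.1 has*

$$R(\kappa)\ \ge\ (1-\varepsilon_D)\,D\,R^{\rm obs}.$$

The proof is given in Appendices A.1–A.4. The next proposition, proved in Appendix A.5, supplies the points of comparison.

**Proposition 4.3.** *In model (3), for any candidate probabilities in $(0,1)$:*

1. *Maximum likelihood has risk $R^{\rm obs}$.*
2. *Least-squares regression of $\sigma^{-1}(y)$ on $x$ has risk $(D+2)R^{\rm obs}$.*
3. *If $\beta=0$, the risk of the Gaussian kernel $e^{-\gamma|y-y'|^2}$ tends to $(D+2)R^{\rm obs}$ as $\gamma\to0$.*
4. *If all candidate probabilities equal $1/2$, the risk of the Gaussian kernel tends to $R^{\rm obs}$ as $\gamma\to\infty$.*

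Part 1 shows that the factor $D$ is lost by the loss function, although the information is in the data. The estimator in part 2 minimizes the point-prediction loss $\ell(y,y')=|\sigma^{-1}(y)-\sigma^{-1}(y')|^2$. As $D$ grows, no kernel in the class improves on it by any fixed percentage. Part 3 shows that the constant in Theorem 4.2 is sharp, and part 4 shows that probability $1/2$ must be excluded.

Some restriction on kernels is also necessary. An input-dependent kernel could decode both graphs and return their inner product, which has risk $R^{\rm obs}$.

**Why narrow kernels fail.** Let $P$ be the law of one row and $Z_k=\sum_aP(a)^k$. A kernel narrow enough to resolve individual neighbourhoods returns the score of the observed neighbourhood $a$ multiplied by $P(a)$. Its signal is then of order $Z_2$, and its noise is of order $\sqrt{Z_3}$. These agree when $P$ is uniform, but $Z_3/Z_2^2=1.12^D$ at edge probability $3/4$.

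Wider kernels avoid this noise, but they see only a blurred output. We show that the blurred output is asymptotically no more informative than the mean. The main work in the proof is to exclude mixtures in which one bandwidth cancels the noise of another.

## 5 Many Communities and Arbitrary Depth

A graph can also grow at bounded degree. Fix a model of the form (1), called a community. Take $Q$ independent copies, each with its own free edge parameters, and concatenate their outputs. Let $R^{\rm mse}$ be the risk of the squared-error loss.

Call a kernel *isotropic* if it satisfies Assumption 3.1 with a measure that does not depend on $x$ and is supported on vectors with equal coordinates. The measure may depend on $Q$ and $\theta^*$. The rational quadratic kernel of Manenti et al. is isotropic.

**Theorem 5.1.** *Suppose that one community satisfies the following conditions.*

1. *The input is a nondegenerate Gaussian, $f^*$ is bounded and continuous in $x$, and $f^*(0,A)$ does not depend on $A$.*
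2. *The map $A\mapsto f^*(x,A)$ is injective for almost every $x$.*
3. *The squared-error loss has finite risk, and some candidate probability differs from $1/2$.*

*Then*

$$\lim_{Q\to\infty}\ \inf_{\kappa\ {\rm isotropic}}\ \frac{R(\kappa)}{R^{\rm mse}}=1.$$

The proof is given in Appendix A.6. There we also verify the conditions for the two-hop architecture and weights used by Manenti et al.

The theorem is consistent with their comparison, which uses only two communities. It shows that such an advantage disappears when a fixed graph is replicated. Node-wise kernels fall outside Theorem 5.1, but Theorem 4.2 still applies to them at high degree.

## 6 Conclusions

Losses that identify the same latent graph distribution can differ in efficiency by a factor equal to the degree. In both regimes studied here, the best achievable kernel performance is asymptotically no better than that of a point-prediction loss. An asymptotic improvement requires leaving the respective kernel class.

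The results have limits. The sample size tends to infinity before the graph grows, and we do not determine the graph size at which the advantage becomes negligible. Theorem 4.2 concerns one layer, and Theorem 5.1 concerns disjoint communities. Finally, the likelihood's own advantage requires very precise outputs, since Lemma A.1 shows that exponentially small noise already removes it.

## A Proofs of the Theoretical Results

In Appendices A.1–A.4, $D$ is large, and all constants and rates depend only on $\delta$ and $L$. We write $X\lesssim Y$ for $X\le e^{o(D)}Y$, and call a quantity *negligible* if it is $D^{-\omega(1)}$. The symbol $\mathrm{poly}$ denotes a factor $D^{O(1)}$, which absorbs powers of $N$.

When discussing one row, we restrict $x$ to its $D$ candidates. The row $a\in\{0,1\}^D$ has law $P$, with means $p_j$ and variances $v_j$. Put

$$v=\sum_jv_j,\qquad s_a=a\cdot x,\qquad y_a=\sigma(s_a),\qquad Z_k=\sum_aP(a)^k,\qquad\tau=e^{D^{2/3}}Z_2.$$

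Assumption 4.1 gives $v\asymp D$ and

$$2^{-D}\le Z_2\le e^{-cD},\qquad \frac{Z_3}{Z_2^2}=\prod_j\Big(1+\frac{v_j(1-2p_j)^2}{(1-2v_j)^2}\Big)\ge e^{cD}.\tag{4}$$

We also use $e^{-2L|s|}\le\sigma'(s)\le1$ and $|\sigma''|\le2L\sigma'$.

### A.1 A blurred output is no more informative than its mean

**Lemma A.1.** *Let $\tilde s=s_a+\tau z$, where $z$ is an independent standard normal, and let $\pi_j=\mathbb E[a_j\mid x,\tilde s]$. Then*

$$\sum_j\mathbb E(\pi_j-p_j)^2/v_j^2\le D/v+o(1).$$

The left side is the trace of the Fisher information in $(x,\tilde s)$.

*Proof.* **Step 1: entropy.** Fix a block $J$ of at most $2\sqrt D$ indices. Put

$$b=(a_j-p_j)_{j\notin J},\qquad s'=\sum_{j\notin J}b_jx_j+\tau z,\qquad u=\mathbb E|b|^2+\tau^2.$$

We claim that the conditional differential entropy satisfies

$$h(s'\mid x)\ge\tfrac12\log(2\pi eu)-O(D^{-2/3}).\tag{5}$$

Let $\eta=D^{-1/3}$, $\bar u=(1+\eta)u$ and $q=\mathcal N(0,\bar u)$. Then

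$$\mathbb E_x{\rm KL}(P_{s'|x}\|q)=\tfrac12\log(2\pi\bar u)+\frac{u}{2\bar u}-h(s'\mid x)\ge\tfrac12\log(2\pi eu)-h(s'\mid x),$$

so it suffices to bound this divergence.

Let $\mathcal T$ be the event $\big||b|^2+\tau^2-u\big|\le\eta u/2$. Its complement is negligible by Hoeffding's inequality. For any fixed $b$, the expected divergence from $q$ is $O(D)$. By convexity and ${\rm KL}\le\chi^2$, it remains to bound $\mathbb E_x\chi^2(P_{s'|x,\mathcal T}\|q)$.

Take independent copies $b,b'$ in $\mathcal T$, and set

$$\rho=b\cdot b'/\bar u,\qquad\alpha=1-(|b|^2+\tau^2)/\bar u\in[\eta/4,2\eta],$$

with $\alpha'$ defined likewise. Averaged over $x$, the product of the two conditional densities at $s$ is a bivariate normal density at $(s,s)$. Its covariance is $\bar u\begin{pmatrix}1-\alpha&\rho\\\rho&1-\alpha'\end{pmatrix}$. Dividing by $q(s)$ and integrating gives

$$1+\mathbb E_x\chi^2=\mathbb E[H\mid b,b'\in\mathcal T],\qquad H=\big((1-\rho)^2-\alpha\alpha'\big)^{-1/2}.$$

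Write $1-\rho=d+(\alpha+\alpha')/2$, where $d=(|b-b'|^2+2\tau^2)/(2\bar u)$. Then $H^{-2}\ge d\eta/2$. Hence $H\le D$ if $b\ne b'$, and $H\le D/\tau$ if $b=b'$.

The event $b=b'$ has probability at most $2^{|J|}Z_2$, so its contribution is negligible. The same holds for distinct pairs with $|\rho|>1/4$, by Hoeffding's inequality. On the remaining pairs, $H\le1+\rho+O(\rho^2+\eta^2)$. Without conditioning, $\mathbb E\rho=0$ and $\mathbb E\rho^2=O(1/D)$. The truncations change these moments negligibly, because $\rho$ is bounded. This proves (5).

**Step 2: mutual information.** The Gaussian entropy bound gives $h(\tilde s\mid x)\le\frac12\log(2\pi e(v+\tau^2))$. Also $h(\tilde s\mid x,a_J)=h(s'\mid x)$. By independence of the edges and (5),

$$\sum_{j\in J}I(a_j;x,\tilde s)\le I(a_J;\tilde s\mid x)\le\frac{\sum_{j\in J}v_j}{2v}+O(D^{-2/3}).$$

Summing over a partition into at most $\sqrt D$ blocks yields $\sum_jI(a_j;x,\tilde s)\le\frac12+o(1)$.

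**Step 3: posterior means.** Put $\lambda_j=x_j(\tilde s-p\cdot x)/v$. Then

$$\mathbb E\lambda_j(a_j-p_j)=v_j/v,\qquad\mathbb E\lambda_j^2=1/v+O(D^{-2}),\qquad\mathbb E\lambda_j^4=O(D^{-2}).$$

The cumulant generating function of $a_j-p_j$ is $\Lambda_j(t)=v_jt^2/2+O(|t|^3)$. Let $\tilde\pi_j=p_j+\Lambda_j'(\lambda_j)$ be the exponentially tilted Bernoulli parameter. Then

$$I(a_j;x,\tilde s)=\mathbb E\,{\rm KL}(\pi_j\|\tilde\pi_j)+\mathbb E\big[\lambda_j(a_j-p_j)-\Lambda_j(\lambda_j)\big].$$

The last expectation is $v_j/(2v)+O(D^{-3/2})$. Step 2 therefore gives $\sum_j\mathbb E\,{\rm KL}(\pi_j\|\tilde\pi_j)=o(1)$. By Pinsker's inequality and $\tilde\pi_j=p_j+v_j\lambda_j+O(\lambda_j^2)$,

$$\sum_j\mathbb E(\pi_j-p_j-v_j\lambda_j)^2=o(1).$$

Since $\sum_j\mathbb E\lambda_j^2=D/v+o(1)$, the triangle inequality concludes the proof. ∎

### A.2 Typical inputs

Let $P_3=P^3/Z_3$. This is a product law whose parameters are bounded away from $0$ and $1$.

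**Lemma A.2.** *Fix $u\in\mathbb R^D$ with $N^{-3}\le|u|\le1$, and let $g(a)=\sum_ju_j(a_j-p_j)/v_j$. Outside a negligible set of inputs, the following hold.*

- **(T1)** $|y_a|\le|s_a|\le2D$ *for every $a$.*
- **(T2)** $\mathbb E_{a,b\sim P}\min\{1,4D\tau/|s_a-s_b|\}\lesssim Z_2$.
- **(T3)** *There is a set $\mathcal I$, with negligible complement under both $P$ and $P_3$, on which $T(a):=\sum_{b\ne a}P(b)/|y_a-y_b|\lesssim1$.*
- **(T4)** $\operatorname{sd}(y)\gtrsim1$, *and $\max_a|q(y_a)|\lesssim\|q(y)1_{\mathcal I}\|$ for every polynomial $q$ of degree at most two.*
- **(T5)** $|\langle g,y\rangle|+|\langle g,y^2\rangle|\gtrsim1$.

*Proof.* The set

$$\mathcal G=\{x:\ D/2\le|x|^2\le2D,\ \max_j|x_j|\le D^{1/4},\ |p\cdot x|\le D^{2/3}\}$$

has negligible complement, and (T1) holds on it. Note that $\sigma'(s)\ge e^{-O(D^{2/3})}$ for $|s|\le3D^{2/3}$.

For $a\ne b$, the difference $s_a-s_b$ is normal with variance at least one. Thus

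$$\mathbb E_x\min\{1,t/|s_a-s_b|\}=O(Dt)\qquad(4^{-D}\le t\le1).\tag{6}$$

Taking $t=4D\tau$ and using $\Pr(a=b)=Z_2$, Markov's inequality gives (T2).

Let $\mathcal I$ consist of those $a$ for which

$$|s_a|\le D^{2/3},\qquad\min_{b\ne a}|s_a-s_b|\ge4^{-D},\qquad\sum_{b\ne a}\frac{P(b)}{|s_a-s_b|}\le e^{\sqrt D}.$$

Each fixed $a$ fails these conditions with negligible probability. This follows from a Gaussian tail bound, a union bound, and (6) at $t=4^{-D}$, respectively. On $\mathcal I$ we have $|y_a-y_b|\gtrsim\min\{1,|s_a-s_b|\}$. Fubini's theorem and Markov's inequality now give (T3).

For $x\in\mathcal G$, the Berry–Esseen theorem applies to $s_a$ with error $O(D^{-1/4})$. Its standardization therefore lies in each of $[-2,-1]$, $[0,1]$ and $[2,3]$ with probability bounded below, even after intersecting with $\mathcal I$. The corresponding ranges of $y$ are at mutual distance $\gtrsim1$, so $\operatorname{sd}(y)\gtrsim1$. Each range contains a point where $|q(y)|\le C\|q(y)1_{\mathcal I}\|$. Lagrange interpolation and (T1) give the rest of (T4).

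For (T5), put $F_k(x)=\langle g,y^k\rangle$ and $\tilde u=(u_j/v_j)_j$. Since $\tilde u\cdot a=g(a)+\tilde u\cdot p$ and $\sigma'=1-\beta^2\sigma^2$,

$$\tilde u\cdot\nabla F_1=\mathbb E_a[g(a)^2\sigma'(s_a)]-\beta^2(\tilde u\cdot p)F_2.$$

For $x\in\mathcal G$, Hoeffding's inequality makes $P(|s_a|>2D^{2/3})$ negligible. The first term is therefore at least $e^{-O(D^{2/3})}$.

Let $\zeta=e^{-D^{3/4}}$, and call $x\in\mathcal G$ bad if $|F_1|,|F_2|\le\zeta^3$. At a bad point, the derivative of $F_1$ along $\tilde u/|\tilde u|$ is at least $2\zeta$. The second derivative in that direction is bounded by $\mathrm{poly}$ everywhere.

On any line in this direction, cover $\mathcal G$ by $\mathrm{poly}/\zeta$ intervals on which the derivative varies by at most $\zeta$. The bad points in each interval have total length at most $2\zeta^2$. Their Gaussian probability is thus at most $\mathrm{poly}\cdot\zeta$, which is negligible. ∎

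### A.3 No mixture of bandwidths uses the fine structure

Fix $x$. Given a row $a$, draw $\tilde s$ as in Lemma A.1, and then draw $a'$ from the posterior given $(x,\tilde s)$. Define $(Sg)(a)=\mathbb E[g(a')\mid x,a]$. The pair $(a,a')$ is exchangeable, so

$$\langle g-Sg,\phi\rangle=\mathbb E\big[g(a)(\phi(a)-\phi(a'))\mid x\big].\tag{7}$$

Both $\tilde s-s_a$ and $\tilde s-s_{a'}$ have law $\mathcal N(0,\tau^2)$. Consequently,

$$\mathbb E\big[|s_a-s_{a'}|\,\big|\,x\big]\le2\tau,\qquad\Pr(|s_a-s_{a'}|>2D\tau\mid x)\le4e^{-D^2/2}.\tag{8}$$

For a unit direction $w$ with rows $w_i$, write $g_w=\sum_ig_i$, where $g_i$ depends only on row $i$. Note that $\|g_w\|=O(1)$ and $\sum_i\max|g_i|\le\mathrm{poly}$.

**Lemma A.3.** *Suppose $|w_i|\ge N^{-3}$ and $x$ satisfies (T1)–(T5) for row $i$ with $u=w_i$. Then, for every kernel satisfying Assumption 3.1,*

$$|\langle g_i-Sg_i,Kg_w\rangle|\le e^{-cD}\operatorname{sd}(Kg_w).$$

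*Proof.* For a given $\gamma$, let $K_l$ be the operator on functions of row $l$ with kernel $e^{-\gamma_l(y_a-y_b)^2}$. On mean-zero functions, $K=\int\bigotimes_lK_l\,d\nu_x$, and its quadratic form is nonnegative. Put

$$W=\prod_{l\ne i}\langle1,K_l1\rangle,\qquad m=\int\min\{\gamma_i^2,1\}\,W\,d\nu_x,\qquad m'=\int\min\{\gamma_i^2,\gamma_i^{-1/2}\}\,W\,d\nu_x.$$

We will use the identity $e^{-\gamma_lt^2}=\mathbb Ee^{\mathrm i\omega_lt}$, where $\omega_l\sim\mathcal N(0,2\gamma_l)$.

Let $r^0=g_i-Sg_i$, and obtain $r$ from $r^0$ by subtracting its projection on $\operatorname{span}\{1,y\}$. By (7) and (8), $\langle r^0,1\rangle=0$ and $|\langle r^0,y\rangle|\lesssim Z_2$. Hence (T1) and (T4) give

$$\max|r-r^0|\lesssim Z_2.\tag{9}$$

**Step 1: the fine signal is small.** We show that

$$\langle r,Kr\rangle=\int W\langle r,K_ir\rangle\,d\nu_x\lesssim Z_2\,m.\tag{10}$$

On $|s|\le2D$, the function $e^{\mathrm i\omega\sigma(s)}-1-\mathrm i\omega\sigma(s)$ and its derivative are bounded by $\mathrm{poly}\cdot\omega^2$. Since $r$ is orthogonal to $1$ and $y$, (7)–(9) give $|\mathbb E_a[re^{\mathrm i\omega y}]|\lesssim Z_2\omega^2$. Therefore $\langle r,K_ir\rangle\lesssim Z_2\gamma_i^2$.

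For a bound independent of the bandwidth, let $k(s,s')=e^{-\gamma_i(\sigma(s)-\sigma(s'))^2}$. Then

$$|\partial_sk(s,s')|\le\frac{\sigma'(s)}{|\sigma(s)-\sigma(s')|}\le2L+\frac1{|s-s'|}.$$

The first inequality uses $2te^{-t}\le1$. The second uses $\sigma'(s+t)\ge\sigma'(s)e^{-2L|t|}$ and $1-e^{-t}\ge t/(1+t)$. Whenever $|s_a-s_{a'}|\le2D\tau$, it follows that

$$|k(s_a,s_b)-k(s_{a'},s_b)|\le4LD\tau+\min\{1,4D\tau/|s_a-s_b|\}.$$

Applying (7) with $\phi=K_ir^0$, followed by (8) and (T2), gives $\langle r^0,K_ir^0\rangle\lesssim Z_2$. By (9), the same bound holds for $r$. The two bounds prove (10).

**Step 2: the coarse signal cannot cancel.** We show that

$$m'\lesssim\langle g_w,Kg_w\rangle\le C\operatorname{sd}(Kg_w).\tag{11}$$

The second inequality is Cauchy–Schwarz. For the first, put $\hat g(\omega)=\mathbb E_a[g_ie^{\mathrm i\omega y}]$ and $\hat p(\omega)=\mathbb E_ae^{\mathrm i\omega y}$. Independence of the rows gives

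$$\mathbb E_A\big[g_we^{\mathrm i\sum_l\omega_ly_l}\big]=\alpha\,\hat g(\omega_i)+\alpha'\,\hat p(\omega_i),$$

where $\alpha,\alpha'$ depend only on the other frequencies and $\mathbb E|\alpha|^2=W$. Thus

$$\Big\langle g_w,\bigotimes_lK_l\,g_w\Big\rangle\ge W\inf_{z\in\mathbb C}\mathbb E_{\omega_i}|\hat g(\omega_i)+z\hat p(\omega_i)|^2.\tag{12}$$

For $|\omega|\le1/(4D)$, we have $|\hat p|\ge1/2$, and $G=\hat g/\hat p$ satisfies $|G'''|\le\mathrm{poly}$. Moreover,

$$G'(0)=\mathrm i\langle g_i,y\rangle,\qquad G''(0)=-\langle g_i,y^2\rangle+2\langle g_i,y\rangle\langle1,y\rangle.$$

So (T5) gives $|G'(0)|+|G''(0)|\gtrsim1$. By Taylor's theorem and equivalence of norms on quadratic polynomials, there is $\rho_0=e^{-o(D)}$ such that

$$\int_{-\rho}^{\rho}|G(\omega)+z|^2\,d\omega\gtrsim\rho^5\qquad\text{for all }\rho\le\rho_0,\ z\in\mathbb C.$$

Take $\rho=\min\{\sqrt{\gamma_i},\rho_0\}$. The density of $\omega_i$ on $[-\rho,\rho]$ is at least $c/\sqrt{\gamma_i}$. The infimum in (12) is therefore $\gtrsim\min\{\gamma_i^2,\gamma_i^{-1/2}\}$. Integration proves (11).

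**Step 3: fine bandwidths create large noise.** We show that

$$\sqrt{Z_3}\,m\lesssim\operatorname{sd}(Kg_w).\tag{13}$$

The conditional expectation of $Kg_w$ given row $i$ is

$$\psi=\int W\,K_i(g_i+c_\gamma)\,d\nu_x,\qquad c_\gamma=\sum_{l\ne i}\frac{\langle1,K_lg_l\rangle}{\langle1,K_l1\rangle}.$$

Each ratio is a weighted average of $g_l$, so $|c_\gamma|\le\mathrm{poly}$.

If $\gamma_i\le1$, expanding the exponential shows that $K_i(g_i+c_\gamma)$ is a polynomial of degree at most two in $y$, up to an error $\mathrm{poly}\cdot\gamma_i^2$. If $\gamma_i>1$, separate the term $b=a$ and use $e^{-\gamma_it^2}\le\gamma_i^{-1/2}/|t|$. This gives

$$\big|K_i(g_i+c_\gamma)(a)-P(a)(g_i(a)+c_\gamma)\big|\le\mathrm{poly}\cdot\gamma_i^{-1/2}\,T(a).$$

Let $m_1=\int_{\gamma_i>1}W\,d\nu_x$. By (T3), on $\mathcal I$ we obtain

$$\psi=q(y)+m_1\phi+\mathcal E,\qquad\phi(a)=P(a)(g_i(a)+\bar c),$$

where $\deg q\le2$, $|\bar c|\le\mathrm{poly}$ and $|\mathcal E|\lesssim m'$.

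The variance of $g_i$ under $P_3$ is at least $c|w_i|^2$, and $P_3(\mathcal I^c)$ is negligible. Hence

$$\|\phi1_{\mathcal I}\|^2=Z_3\,\mathbb E_{P_3}\big[(g_i+\bar c)^21_{\mathcal I}\big]\gtrsim Z_3.$$

On the other hand, $\mathbb E_P|\phi|\lesssim Z_2$. By (T4), the projection of $\phi1_{\mathcal I}$ on $\{q(y)1_{\mathcal I}:\deg q\le2\}$ has norm $\lesssim Z_2$. By (4), the distance from $\phi1_{\mathcal I}$ to this space is $\gtrsim\sqrt{Z_3}$. Therefore

$$m_1\sqrt{Z_3}\lesssim\operatorname{sd}(\psi)+m'\le\operatorname{sd}(Kg_w)+m'.$$

Since $m\le m_1+m'$, (11) yields (13).

**Conclusion.** Cauchy–Schwarz for the form $K$, together with (10), (11) and (13), gives

$$|\langle r,Kg_w\rangle|^2\le\langle r,Kr\rangle\langle g_w,Kg_w\rangle\lesssim\frac{Z_2}{\sqrt{Z_3}}\operatorname{sd}(Kg_w)^2.$$

The ratio is exponentially small by (4). The mean-zero difference $r^0-r$ is exponentially small by (9). ∎

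### A.4 Kernel losses lose a factor equal to the degree

*Proof of Theorem 4.2.* We may assume that $M$ is invertible. For every unit $w$ and every row $i$,

$$\big|\mathbb E_x\langle g_i-Sg_i,Kg_w\rangle\big|\le CN^{-3}\sqrt{w^\top Vw}.\tag{14}$$

If $|w_i|<N^{-3}$, this follows from Cauchy–Schwarz and $\|g_i-Sg_i\|\le C|w_i|$. Otherwise, apply Lemma A.3 on typical inputs and Cauchy–Schwarz on the negligible remainder.

Let $w$ be a unit eigenvector of $M$ with eigenvalue $\mu$. Put $\bar v_i=\sum_jv_{ij}$ and

$$t_w=\sum_i\bar v_i|w_i|^2,\qquad d_w^2=\sum_i\bar v_i^2\,\mathbb E_x\|Sg_i\|^2.$$

The eigenvalue equation gives $\mathbb E_x\langle g_i,Kg_w\rangle=\mu|w_i|^2$. Given $x$, the functions $Sg_i$ are centred and independent. Using (14) and $\sum_i\bar v_i\le N^2$,

$$\mu t_w=\sum_i\bar v_i\,\mathbb E_x\langle g_i,Kg_w\rangle\le(d_w+C/N)\sqrt{w^\top Vw}.$$

Summing over an orthonormal eigenbasis and applying Cauchy–Schwarz,

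$$R(\kappa)=\sum_w\frac{w^\top Vw}{\mu^2}\ge\sum_w\frac{t_w^2}{(d_w+C/N)^2}\ge\frac{(\sum_wt_w)^2}{\sum_w(d_w+C/N)^2}.$$

In the numerator, $\sum_wt_w=DR^{\rm obs}$. For the denominator, Jensen's inequality gives $\mathbb E_x\|Sg_i\|^2\le\mathbb E\big(\mathbb E[g_i\mid x,\tilde s]\big)^2$. Summed over the basis, the right side is the trace in Lemma A.1. Thus

$$\sum_wd_w^2\le\sum_i\bar v_i^2\big(D/\bar v_i+o(1)\big)=(1+o(1))DR^{\rm obs}.$$

Finally, $\sum_w(C/N)^2\le C^2$, so the denominator is at most $(1+o(1))DR^{\rm obs}$. ∎

### A.5 The bound is attained, and fails at one half

*Proof of Proposition 4.3.* For $A\ne B$, the event $Ax=Bx$ has probability zero. Each sample therefore determines its graph and has conditional likelihood $P_A^\theta(A)$. Maximum likelihood averages the recovered graphs, which proves part 1.

Least squares is (2) with kernel $\sigma^{-1}(y)\cdot\sigma^{-1}(y')$. Since $\mathbb E[g_w(A)A]=w$, we have $Kg_w=(Ax)\cdot(wx)$, and hence $M=I$. The diagonal entry of $V$ at $(i,j)$ is $\mathbb E[x_j^2\sum_kv_{ik}x_k^2]=\bar v_i+2v_{ij}$. Summation proves part 2.

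As $\gamma\to0$, the rescaled kernel $(e^{-\gamma|y-y'|^2}-1)/(2\gamma)$ tends to $-|y-y'|^2/2$. This limit has the same $M$ and $V$ as the linear kernel. Rescaling does not change the risk, so dominated convergence proves part 3.

As $\gamma\to\infty$, injectivity gives $(Kg_w)(A)\to P_A^{\theta^*}(A)g_w(A)$. When all probabilities are $1/2$, the multiplier is constant. Then $M^{-1}VM^{-1}\to\operatorname{diag}(v_{ij})$, which proves part 4. ∎

### A.6 Isotropic kernels on many communities

*Proof of Theorem 5.1.* Let $M_0,V_0$ be the matrices of the linear kernel on one community. Then $R^{\rm mse}=Q\operatorname{tr}(M_0^{-1}V_0M_0^{-1})$. Letting $\gamma\to0$ as in Appendix A.5 shows that the infimum of the ratios is at most one. It remains to prove the lower bound.

The communities are exchangeable. On directions whose $Q$ components sum to zero, $M$ and $V$ therefore act as $Q-1$ copies of matrices $M_1$ and $V_1$. Thus

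$$R(\kappa)\ge(Q-1)\operatorname{tr}(M_1^{-1}V_1M_1^{-1}).$$

For a unit vector $e$ and $w=(e,-e,0,\dots,0)/\sqrt2$, we have $e^\top M_1e=w^\top Mw$ and $e^\top V_1e=w^\top Vw$.

For a scalar $\gamma$, define

$$U_\gamma(x,A)=\mathbb E_Be^{-\gamma|f^*(x,A)-f^*(x,B)|^2},\qquad W_\gamma=\prod_{l=3}^QU_\gamma(x_l,A_l).$$

Apply the Gaussian kernel operator of the first two communities to $g_w$, and centre the result given their inputs. Call this function $\phi_\gamma$. In this proof, inner products average over both the inputs and the graphs of these two communities, and $\mathbb E$ averages over the others. With $\Phi=\int W_\gamma\phi_\gamma\,d\nu$, factorization and the law of total variance give

$$e^\top M_1e=\langle g_w,\mathbb E\Phi\rangle,\qquad e^\top V_1e\ge\mathbb E\|\Phi\|^2.\tag{15}$$

Since $f^*$ is bounded, uniformly in $e$,

$$\|\phi_\gamma\|\le C\min\{1,\gamma\},\qquad\phi_\gamma=2\gamma\phi^{\rm lin}+O(\gamma^2),$$

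where $\langle g_w,\phi^{\rm lin}\rangle=e^\top M_0e$ and $\|\phi^{\rm lin}\|^2=e^\top V_0e$. Fix a small $\epsilon>0$ and put

$$X=\int_{\gamma\le\epsilon}2\gamma W_\gamma\,d\nu,\qquad Y=\int_{\gamma>\epsilon}W_\gamma\,d\nu.$$

**Case 1: $\mathbb EY\le\epsilon\,\mathbb EX$.** Here $\mathbb E\Phi=(\mathbb EX)(\phi^{\rm lin}+O(\epsilon))$. By (15) and Jensen's inequality,

$$M_1=(\mathbb EX)(M_0+O(\epsilon)),\qquad V_1\succeq(\mathbb EX)^2(V_0-O(\epsilon)I).$$

Therefore $\operatorname{tr}(M_1^{-1}V_1M_1^{-1})\ge\operatorname{tr}(M_0^{-1}V_0M_0^{-1})-O(\epsilon)$.

**Case 2: $\mathbb EY>\epsilon\,\mathbb EX$.** Both $U_\gamma$ and $\phi_\gamma$ extend continuously in $L^2$ to the compact interval $[\epsilon,\infty]$. Injectivity and strict positive definiteness give $\langle g_w,\phi_\gamma\rangle\ge c_\epsilon>0$ on this interval. The same inner product is nonnegative for smaller $\gamma$. Hence $\|\Phi\|\ge c'_\epsilon Y$.

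The operator norm of $M_1$ is at most $C_\epsilon\mathbb EY$, so (15) yields

$$\operatorname{tr}(M_1^{-1}V_1M_1^{-1})\ge c''_\epsilon\,\frac{\mathbb EY^2}{(\mathbb EY)^2}.$$

No $U_\gamma$ with $\gamma\in[\epsilon,\infty]$ is almost surely constant. For finite $\gamma$, it is almost surely below one and tends to one as $x\to0$. For $\gamma=\infty$, it equals $P_A^{\theta^*}(A)$, which is nonconstant by condition 3.

By continuity and compactness, we can partition $[\epsilon,\infty]$ into a finite number $k$ of intervals, within each of which

$$\mathbb E[U_\gamma U_{\gamma'}]\ge(1+c)\,\mathbb EU_\gamma\,\mathbb EU_{\gamma'}.$$

Here $k$ and $c>0$ do not depend on $Q$ or $\nu$. Split $Y=Y_1+\dots+Y_k$ accordingly. Independence gives

$$\mathbb EY^2\ge\sum_j\mathbb EY_j^2\ge(1+c)^{Q-2}\sum_j(\mathbb EY_j)^2\ge\frac{(1+c)^{Q-2}}k(\mathbb EY)^2.$$

The risk per community therefore diverges in this case, uniformly in $\nu$. Letting $Q\to\infty$ and then $\epsilon\to0$ completes the proof. ∎

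**The benchmark architecture.** Manenti et al. use

$$f^*(x,A)=\tanh\big(Ax\psi_1+\mathbf 1[A^2\ne0]\,x\psi_2\big),$$

with Gaussian inputs, edge probability $3/4$, and linearly independent vectors $\psi_1,\psi_2$. Condition 1 is immediate. Output $i$ is the hyperbolic tangent of a linear form $\ell_i(A)$ in $x$, and this form determines row $i$ of $A$. Condition 2 follows.

For condition 3, suppose $e^\top M_0e=0$. Then $\mathbb E[g_e\tanh\ell_i(A)]$ vanishes identically in $x$. No two of the nonzero forms are opposite, since their coefficients on $\psi_1$ and $\psi_2$ are nonnegative. Hyperbolic tangents of nonzero linear forms that are distinct up to sign are linearly independent (Sussmann, 1992). Hence $\mathbb E[g_e1_{\{\ell_i(A)=\ell\}}]=0$ for every $\ell\ne0$. Summing over the forms with $A_{ij}=1$ gives $e_{ij}=\mathbb E[g_eA_{ij}]=0$. Thus $M_0$ is invertible, and Theorem 5.1 applies.
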